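\documentclass[12pt]{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The extension problem for $n$-cyclically monotone operators is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} For every $n\geq3$ we prove that no algorithm decides whether a finite operator with rational entries has an extension that is both $n$-cyclically monotone and maximal monotone. This remains true when the dimension and all but one point of the graph are fixed. We also characterize the operators on a reflexive Banach space that have such an extension, by an infinite family of inequalities. Together the two results show that the extension problem is exactly as hard as the halting problem.

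\section{Introduction and preliminaries}

Extension theorems for $n$-cyclically monotone operators begin with Voisei's refinement \cite{V} of the Debrunner--Flor theorem \cite{DF}. Bauschke and Wang \cite{BW} derived its central case in Hilbert spaces from Fenchel duality, and Bo\c{t} and Csetnek \cite{BC} carried that method over to reflexive Banach spaces. The theorems of \cite{BW,BC} add one point to the graph, under a hypothesis on the conjugate of the Fitzpatrick function of order $n$. Adding points need not lead to a maximal monotone operator. Bartz, Bauschke, Borwein, Reich and Wang \cite{BBBRW} found a maximal $3$-cyclically monotone operator that is not maximal monotone, and explicit examples followed in \cite{BW2,BuC}.

This leaves the basic question: \emph{which operators have an extension that is $n$-cyclically monotone and maximal monotone?} For $n=2$ they are the monotone operators. If cycles of all lengths are considered, they are the cyclically monotone operators, by Rockafellar's theorem \cite{R1}. In both cases a finite operator can be tested by finitely many quadratic inequalities.

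We show that for $3\leq n<\infty$ there is no finite test of any kind. Given a finitely presented group, we construct a finite rational operator $S$ and attach to each word $w$ a rational point $\zeta_w$, such that $S\cup\{\zeta_w\}$ has an extension of the required type if and only if $w\neq1$ in the group (Theorem \ref{main}). The points of $S$ make some cyclic inequalities tight. Maximal monotonicity then forces new points into every extension, one after another, and these points carry out a computation in the group. On the positive side, Theorem \ref{crit} gives an exact criterion, of which the hypothesis of \cite{BW,BC} is the first level.

In optimization, criteria for finite data are called interpolation conditions, and they underlie exact worst-case analysis \cite{THG}. It is known that for some classes of monotone operators the defining inequalities are not interpolation conditions \cite{RTBG}. For the class considered here, no decidable condition and no semialgebraic condition can take their place. Rational rotations and quaternions have been used to encode undecidable problems in \cite{BJKP,BP}, and we borrow this idea.

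The two subsections below collect what we need about operators and groups. Section 2 contains the criterion. In Section 3 we build $n$-cyclically monotone maps with prescribed tight cycles, and in Section 4 we use them to prove the undecidability results. Section 5 lists some open questions.

\subsection{$n$-cyclically monotone operators}

Throughout, $n\geq3$ is fixed. Let $X$ be a real Banach space and let $p(x,x^*)=\langle x^*,x\rangle$. We identify an operator with its graph $S\subseteq X\times X^*$. The \emph{cyclic sum} of the points $z_k=(x_k,x_k^*)$, with indices taken modulo $n$, is
$$\Delta(z_0,\dots,z_{n-1})=\sum_{k=0}^{n-1}\langle x_k^*,x_k-x_{k+1}\rangle .$$
The operator $S$ is \emph{$n$-cyclically monotone}, or \emph{$n$-monotone}, if $\Delta\geq0$ on $S^n$. Its \emph{Fitzpatrick function of order $n$} (cf. \cite{BBBRW}) is
$$F_{S,n}(z)=p(z)-\inf\{\Delta(z,z_1,\dots,z_{n-1}):z_1,\dots,z_{n-1}\in S\}.$$
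We call $S$ \emph{$n$-extendable} if it is contained in an operator that is $n$-monotone and maximal monotone.

\begin{proposition}\label{basic}
(i) Let $T$ be maximal monotone, $N>0$, and suppose that $Np(z-z_0)+\gamma\geq0$ for all $z\in T$. Then $\gamma\geq0$, and $\gamma=0$ implies $z_0\in T$.

(ii) A continuous $n$-monotone map from a nonempty closed convex subset of $\R^d$ into $\R^d$ is $n$-extendable.
\end{proposition}

\begin{proof}
(i) If $\gamma\leq0$, then $z_0\in T$ by maximality, and $z=z_0$ gives $\gamma\geq0$.

(ii) Add the normal cone operator of the domain. The sum is $n$-monotone, and it is maximal monotone by \cite[Theorem 3]{R2}.
\end{proof}

\subsection{Elements of group theory}

A \emph{word} is a finite string of the letters $g_1^{\pm1},g_2^{\pm1}$. The next statement combines the Novikov--Boone theorem \cite[Chapter 12]{Ro} with the Higman--Neumann--Neumann embedding in a group with two generators \cite[Section IV.3]{LS}.

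\begin{theorem}\label{NB}
There is a finitely presented group $\langle g_1,g_2\mid\mathcal R\rangle$ with the following property. From any Turing machine one can compute a word that equals $1$ in the group if and only if the machine halts.
\end{theorem}

Let $\HH=\R^4$ be the quaternions and let $l$ be a positive even integer. For a word $w$, let $\hat w\in\HH$ be the product obtained by replacing $g_1^{\pm1}$ by $l^2\pm\mathbf i$ and $g_2^{\pm1}$ by $l^2\pm\mathbf j$. It is nonzero and has integer coordinates. The following fact is classical (cf. \cite{Sw}).

\begin{lemma}\label{free}
The quaternion $\hat w$ is real if and only if $w$ freely reduces to the empty word.
\end{lemma}

\begin{proof}
A cancellation divides $\hat w$ by $l^4+1$, so it suffices to show that $\hat w\notin\R$ when $w$ is reduced and nonempty. Let $q$ be a prime dividing the odd number $l^4+1$. Modulo $q$, the integer quaternions form the algebra of $2\times2$ matrices over $\mathbb F_q$, and the squared norm becomes the determinant. The four letters become matrices of rank one. The product of two consecutive letters of $w$ has a coordinate $\pm1$ or $\pm2l^2$, so it is nonzero modulo $q$. Hence the whole product has rank one and is not a scalar.
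\end{proof}

\section{An extension criterion}

Let $V$ be a finite set, and let $\Phi:V\times V\to[0,\infty)$ satisfy $\sum_j\Phi(i,j)=\sum_j\Phi(j,i)$ for all $i$. For $v\in V$ put $\sigma=\sum_{j\neq v}\Phi(v,j)$. To \emph{eliminate} $v$ is to pass to
$$\Phi^v(i,j)=\Phi(i,j)+\sigma^{-1}\Phi(i,v)\Phi(v,j),\qquad i,j\in V\setminus\{v\},$$
where the last term is omitted if $\sigma=0$. This is the usual Schur complement for Markov chains. An \emph{$n$-network on $V$} is obtained by taking a nonnegative combination of closed walks with $n$ steps in a finite set $V'\supseteq V$, and eliminating the points of $V'\setminus V$ one at a time. Here a walk may repeat points, and it is identified with the matrix that counts its steps.

For points $z_i=(x_i,x_i^*)$, $i\in V$, define the \emph{cost}
$$\Phi[z]=\sum_{i,j}\Phi(i,j)\langle x_i^*,x_i-x_j\rangle .$$
It does not change when all the $z_i$ are translated by the same vector. If $\sigma>0$, expanding both sides gives
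\begin{equation}\label{schur}
\Phi[z]=\Phi^v[z]+\sigma p(z_v-\bar z),\qquad
\bar z=\frac1\sigma\Big(\sum_{j\neq v}\Phi(v,j)x_j,\ \sum_{i\neq v}\Phi(i,v)x_i^*\Big).
\end{equation}
When $V\subseteq X\times X^*$, the cost is understood with $z_i=i$.

\begin{theorem}\label{crit}
Let $X$ be reflexive. A nonempty operator $S$ is $n$-extendable if and only if every $n$-network on a finite subset of $S$ has nonnegative cost.
\end{theorem}

\begin{proof}
Let $T\supseteq S$ be $n$-monotone and maximal monotone. A nonnegative combination of closed walks has nonnegative cost for all choices $z_i\in T$. By \eqref{schur} and Proposition \ref{basic}(i), elimination preserves this property.

Conversely, use Zorn's lemma to choose a maximal set $T\supseteq S$ on which all $n$-networks have nonnegative cost. It is $n$-monotone. Let $z_0$ be monotonically related to $T$. We must show that $z_0\in T$, and after a translation we may assume $z_0=0$.

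Identify $X\times X^*$ with its dual through $\langle(x,x^*),(y,y^*)\rangle=\langle x^*,y\rangle+\langle y^*,x\rangle$. Consider the $n$-networks on sets $V\cup\{v\}$, where $V\subseteq T$ is finite, $v$ is an extra point and $\sigma=1$. As a function of $z_v$, the cost of such a network has the form $p(z_v)-\langle z_v,\bar z\rangle+t$, and \eqref{schur} gives $t\geq p(\bar z)$. Nonnegative combinations of networks are networks, since their eliminated points can be taken disjoint. So the pairs $(\bar z,t)$ that occur form a convex set. Let $h(\bar z)$ be the infimum of the corresponding numbers $t$. Then $h$ is convex and $h\geq p$. The walk $(v,z,\dots,z)$ shows that $h=p$ on $T$.

Put $g(x,x^*)=\frac12\|x\|^2+\frac12\|x^*\|^2$. We now argue as in \cite{SZ}. Since $h+g\geq0$ and $g$ is continuous, Fenchel duality \cite[Corollary 2.8.5]{Z} provides $z_1$ with
$$h^*(z_1)\leq-g(z_1)\leq p(z_1).$$
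Thus all the costs above are nonnegative at $z_v=z_1$, and $z_1\in T$ by the maximality of $T$. Therefore $0\leq p(z_1)=\langle z_1,z_1\rangle-h(z_1)\leq h^*(z_1)\leq-g(z_1)$. Hence $0=z_1\in T$.
\end{proof}

\begin{remark}\label{re}
(i) Take only the networks with one eliminated point, visited once by each walk. Their costs are nonnegative exactly when $p\leq F_{S,n}^*$, because the closed convex hull of the corresponding pairs $(\bar z,t)$ determines $F_{S,n}^*$. This is the hypothesis of \cite{BW,BC}.

(ii) By continuity, walks with rational weights suffice. For a finite rational $S$ one can therefore search through all networks, and the search stops exactly when $S$ is not $n$-extendable.
\end{remark}

\section{Maps with prescribed tight cycles}

Let $Y$ be a finite dimensional Euclidean space and $B$ its closed ball of radius $4$ about $0$. A \emph{cycle} is an element $y=(y_k)\in Y^n$, and the $y_k$ are its \emph{vertices}. Let $\cD$ be the subspace of constant cycles. For $T:Y\to Y$ put $\Delta_T(y)=\sum_k\langle Ty_k,y_k-y_{k+1}\rangle$. We have
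\begin{equation}\label{lip}
|\Delta_T(y)|\leq2\Lip(T)\dist(y,\cD)^2,\qquad
\Delta_{\Id}(y)\geq\big(1-\cos\tfrac{2\pi}n\big)\dist(y,\cD)^2 .
\end{equation}
For the first inequality, subtract from $T$ its value at the mean of the $y_k$. The second follows by discrete Fourier expansion. If $T$ is smooth, then $y$ is a critical point of $\Delta_T$ if and only if
\begin{equation}\label{critical}
DT(y_k)^\top(y_{k+1}-y_k)=Ty_k-Ty_{k-1}\quad\text{for all }k .
\end{equation}
We call $(a,Ta,DT(a))$ the \emph{jet} of $T$ at $a$. Derivatives are measured in the operator norm.

Let $T$ be smooth, and let $\cC$ be a finite set of cycles that is invariant under cyclic shifts. When counting cycles, we do not distinguish between shifts. The pair $(T,\cC)$ is a \emph{$K$-frame}, or simply a \emph{frame}, if:
\begin{enumerate}
\item[(a)] the first three derivatives of $T$ are bounded by $K$ on $B$;
\item[(b)] each cycle of $\cC$ has $n$ distinct vertices, and the points that occur as vertices are at distance at least $1/K$ from each other and from $Y\setminus B$;
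\item[(c)] $\Delta_T=0$ on $\cC$, and $\Delta_T\geq K^{-1}\dist(\cdot,\cC\cup\cD)^2$ on $B^n$.
\end{enumerate}
The cycles of a frame satisfy \eqref{critical}. The constants in the next two lemmas do not depend on the dimension of $Y$, and this will be essential.

\begin{lemma}\label{stable}
For each $K$ there is $\eta=\eta(K,n)>0$ with the following property. Change the jet at each vertex of a $K$-frame by at most $\eta$, in such a way that every cycle still has cyclic sum zero and satisfies \eqref{critical}. Then the new cycles and jets are those of a frame.
\end{lemma}

\begin{proof}
Near each old vertex, add to $T$ an affine map of size $O(\eta)$ multiplied by a fixed radial cutoff. This gives a map $\tilde T$ with the new jets and with $\|\tilde T-T\|_{C^3}=O(\eta)$.

By (c), the Hessian of $\Delta_T$ at $\Gamma\in\cC$ is at least $2/K$. By (a), there is $r=r(K,n)>0$ such that, for small $\eta$, the Hessian of $\Delta_{\tilde T}$ is at least $1/K$ within distance $r$ of $\Gamma$. This ball contains the new cycle $\tilde\Gamma$, which is a critical point with value zero. So $\Delta_{\tilde T}(y)\geq|y-\tilde\Gamma|^2/(2K)$ on the ball. On the rest of $B^n$ we have $\Delta_T\geq c\dist(\cdot,\cD)^2$ with $c=c(K,n)>0$. By \eqref{lip}, the same bound holds for $\tilde T$ with $c/2$ when $\eta$ is small.
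\end{proof}

\begin{lemma}\label{select}
Let $T,P$ be smooth, let $\cC\subseteq B^n$ be finite, and let $\cZ\supseteq\cC\cup\cD$ be closed. Let $B'$ be the closed ball of radius $8\sqrt n$ about $0$ in $Y^n$. Suppose that $\Delta_T$, $\Delta_P$ and $\nabla\Delta_P$ vanish on $\cC$, that the Hessian of $\Delta_P$ is bounded by $C$ on $B'$, and that for some $c>0$
$$\Delta_T\geq c\dist(\cdot,\cZ)^2\ \text{on }B^n,\qquad
\Delta_P\geq c\dist(\cdot,\cC\cup\cD)^2\ \text{on }\cZ\cap B'.$$
Then $T+\varepsilon P$ satisfies (c), with $\varepsilon>0$ and $K$ depending only on $c$ and $C$.
\end{lemma}

\begin{proof}
Let $y\in B^n$ and let $y'$ be a nearest point of $\cZ$. Since $0\in\cZ$, we have $y'\in B'$. Put $s=|y-y'|$ and $t=\dist(y',\cC\cup\cD)$. The gradient of $\Delta_P$ also vanishes on $\cD$, so $|\nabla\Delta_P(y')|\leq Ct$. Hence
$$\Delta_{T+\varepsilon P}(y)\geq cs^2+\varepsilon(ct^2-Cst-Cs^2).$$
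For small $\varepsilon$, this is at least a positive multiple of $(s+t)^2$.
\end{proof}

Our first frame is a perturbation of the rotation by $\pi/n$, whose $n$-monotonicity goes back to Asplund \cite{A} (see also \cite{BBBRW}).

\begin{lemma}\label{cell}
On $\R^2=\mathbb C$ there is a frame with exactly one cycle $(a_k)$ and with rational jets at its vertices, such that $a_0=0$ and $|a_k|<5/2$.
\end{lemma}

\begin{proof}
Let $\omega=e^{2\pi i/n}$ and $Ty=e^{i\pi/n}y$. For $y_k=\sum_{j=0}^{n-1}\hat y_j\omega^{jk}$ we have
$$\Delta_T(y)=n\sum_j\Big(\cos\frac\pi n-\cos\frac{(2j-1)\pi}n\Big)|\hat y_j|^2 .$$
The coefficients vanish for $j=0,1$ and are positive otherwise. So $\Delta_T\geq c\dist(\cdot,\cZ)^2$, where $\cZ$ consists of the polygons $y_k=\alpha+r\omega^k$ with $\alpha,r\in\mathbb C$. Put
$$\Psi(y)=ny+(n-2)|y|^{2n-2}y-(2n-2)\bar y^{\,n-1},\qquad P=(1-\omega)\Psi .$$
For $t\geq0$ we have $\Psi(t)=t\psi(t)$, where $\psi(t)=n+(n-2)t^{2n-2}-(2n-2)t^{n-2}$. The function $\psi$ is positive except for a zero of order exactly two at $t=1$. Moreover $\Psi$ is a gradient and $\Psi(\omega y)=\omega\Psi(y)$. Hence $P(\omega^k)=0$ and
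$$DP(\omega^k)^\top(\omega^{k+1}-\omega^k)=-|1-\omega|^2D\Psi(\omega^k)\omega^k=0 .$$
So $\Delta_P$ and its gradient vanish at the shifts of $(\omega^k)$.

For $y_k=\alpha+r\omega^k$, put $\beta_j=\binom nj\alpha^{n-j}r^j$. Then $y_k^n=\sum_{j=0}^n\beta_j\omega^{jk}$ and $y_k^{n-1}r\omega^k=\sum_{j=1}^n\frac jn\beta_j\omega^{jk}$. Therefore
\begin{align*}
\frac{\Delta_P(y)}{n|1-\omega|^2}
&=n|r|^2+(n-2)\Big(\sum_{j=1}^n\frac jn|\beta_j|^2+\re\bar\beta_0\beta_n\Big)-(2n-2)\re r^n\\
&\geq|r|^2\psi(|r|)+(2n-2)(|r|^n-\re r^n)+|\alpha|^2|r|^{2n-2}.
\end{align*}
Here we kept the terms $j=1,n-1,n$ and used $|\alpha r|^n\leq|\alpha|^{2n-2}|r|^2+|\alpha|^2|r|^{2n-2}$. On bounded sets, the last line is at least a positive multiple of
$$\min\big\{|r|^2,\ |\alpha|^2+\min_k|r-\omega^k|^2\big\}.$$
After a translation, Lemma \ref{select} gives a frame whose only cycle is $(\omega^k-1)$.

Finally, choose nearby rational vertices with $a_0=0$, then nearby rational values with cyclic sum zero, and then nearby rational derivatives satisfying \eqref{critical}. The last two choices involve only linear equations with rational coefficients. Apply Lemma \ref{stable}.
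\end{proof}

We next arrange many tight cycles so that the edges leaving a common vertex balance. Consider a finite simple bipartite graph without isolated nodes, with node classes $I_0$ and $I_1$. Consider also a finite list of \emph{bundles} $(v,e,s)$, where $e$ is an edge at the node $v$ and $s>0$ is rational. Repetitions in the list are allowed.

\begin{proposition}\label{label}
There are $\varepsilon_1>0$ and $m\in\mathbb N$, depending only on $n$, with the following property. If $s\leq\varepsilon_1$ for all bundles, then there is a frame $(T_1,\cC)$ with rational jets at its vertices, having a \emph{base vertex} $b_v$ for each node $v$, whose cycles are:
\begin{itemize}
\item one \emph{link} $\Gamma_e$ for each edge $e=\{v,v'\}$ with $v\in I_0$, in which $b_{v'}$ follows $b_v$;
\item $m$ \emph{loops} through $b_v$ for each bundle $(v,e,s)$.
\end{itemize}
All other vertices of these cycles are \emph{private}, that is, they lie on one cycle only. If $r_v(\Gamma)$ denotes the vector from $b_v$ to its successor in $\Gamma$, then:
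\begin{enumerate}
\item[(i)] the mean of $r_v(\Gamma)$ over the loops of a bundle $(v,e,s)$ is $-s\,r_v(\Gamma_e)$;
\item[(ii)] for each edge $e$ at $v$ there is a vector $\mathbf n_{v,e}$ such that $\langle\mathbf n_{v,e},r_v(\Gamma)\rangle$ equals $1$ for $\Gamma=\Gamma_e$, equals $-s$ for the loops of any bundle $(v,e,s)$, and equals $0$ for all other cycles through $b_v$;
\item[(iii)] for any rational numbers $\kappa_\Gamma$ there is a smooth map $R$, with rational values at the vertices, such that every $\Gamma\in\cC$ is a critical point of $\Delta_R$ and $\Delta_R(\Gamma)=\kappa_\Gamma$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: the cycles.} Let $T_0$ and $(a_k)$ be as in Lemma \ref{cell}, and let $m$ be arbitrary for now. Take $Y=\mathbb C^J$ with unit vectors $\mathbf e_j$, where $J$ has one index for each node and $m$ indices for each bundle. Put $b_v=a_{-1}\mathbf e_v$ for $v\in I_0$ and $b_v=a_1\mathbf e_v$ for $v\in I_1$. Let $\cC$ consist of the links $(a_{k-1}\mathbf e_v+a_k\mathbf e_{v'})_k$ and the loops $(b_v+a_k\mathbf e_j)_k$, where $j$ belongs to a bundle at $v$. Let $V$ be the set of their vertices. The vertex $b_v$ has support $\{v\}$. Every other vertex has a two-point support, which determines its cycle. These supports are the edges of a bipartite graph on $J$.

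Let $\cZ$ be the set of cycles in which each coordinate is either constant or a shift of $(a_k)$. Call the latter coordinates \emph{active}. Call $k$ \emph{relevant} for $y\in\cZ$ if some active coordinate of $y_k$ is nonzero. If $y$ is nonconstant, at most one $k$ is not relevant. We claim that
\begin{equation}\label{claim}
y\in\cZ\setminus\cD\ \text{ and }\ y_k\in V\text{ for all relevant }k\quad\Longrightarrow\quad y\in\cC .
\end{equation}
Let $\Sigma$ be the set of coordinates of $y$ that are not identically zero. Each of them vanishes at most once and $n\geq3$, so any two are both nonzero at some relevant $k$. A bipartite graph has no triangles, so $|\Sigma|\leq2$. The cycle $y$ has two distinct vertices in $V$, so $|\Sigma|=2$. Thus $\Sigma$ is the support of one cycle $\Gamma\in\cC$, and $y$ shares two vertices with $\Gamma$. Two vertices determine the active coordinates, and hence determine an element of $\cZ$ up to a shift. This proves \eqref{claim}.

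\emph{Step 2: a frame with uniform constants.} The product map $Ty=(T_0y^j)_{j\in J}$ satisfies $\Delta_T\geq c\dist(\cdot,\cZ)^2$ on $B^n$. Let $\varrho=\frac14\min_{j\neq k}|a_j-a_k|$. Let $\varphi(y)$ be a fixed smooth nondecreasing function of $\dist(y,V)^2$, equal to $\dist(y,V)^2$ when $\dist(y,V)\leq\varrho$ and constant when $\dist(y,V)\geq3\varrho/2$. Choose a smooth compactly supported $\psi:\mathbb C\to\mathbb C$ with $\psi(0)=0$ and $\langle\psi(a_k),a_k-a_{k+1}\rangle=1$ for $k\neq0$. Put $Py=\varphi(y)(\psi(y^j))_{j\in J}$. Then $P$ and $DP$ vanish on $V$, and
$$\Delta_P(y)\geq\sum_{k\text{ relevant}}\varphi(y_k)\qquad(y\in\cZ).$$

Let $y\in\cZ\cap B'$ be nonconstant. If $\dist(y_k,V)\geq\varrho$ for some relevant $k$, then $\Delta_P(y)\geq\varrho^2$. Otherwise, round the constant coordinates of $y$ to the nearest $a_j$. This moves each relevant $y_k$ to its nearest point of $V$, so the rounded cycle lies in $\cC$ by \eqref{claim}. Hence $\Delta_P(y)\geq\dist(y,\cC)^2/n$.

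So Lemma \ref{select} applies. On a ball of given radius, the derivatives of $T$ and $P$ are bounded independently of $J$. We obtain a $K$-frame with cycles $\cC$ and rational jets, where $K$ depends only on $n$.

\emph{Step 3: balancing.} In the loop with index $j$ of a bundle $(v,e,s)$, move the successor of $b_v$ to
$$b_v+a_1\Big(\mathbf e_j-\frac1m\sum_{j'}\mathbf e_{j'}\Big)-s\,r_v(\Gamma_e),$$
where $j'$ runs over the indices of the bundle. The displacement is $O(m^{-1/2}+s)$. Then \emph{repair} the loop as follows.
\begin{enumerate}
\item Change the value at the predecessor of $b_v$ so that \eqref{critical} holds at $b_v$.
\item The successor of $b_v$ is a different vertex, since $n\geq3$. Change its value by a multiple of the edge leaving it, so that the cyclic sum is zero.
\item Add a matrix of rank at most one to the derivative at each private vertex, so that \eqref{critical} holds there.
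\end{enumerate}
All changes are rational and of size $O(m^{-1/2}+s)$, with constants depending only on $n$. Fix $m$ and $\varepsilon_1$ so that Lemma \ref{stable} applies. The resulting frame satisfies (i). It satisfies (ii) with $\mathbf n_{v,e}=|a_1|^{-2}a_1\mathbf e_{v'}$, where $v'$ is the other node of $e$.

For (iii) it suffices to prescribe the jets of $R$. On each link take all values zero, except at one private vertex, whose value is chosen to give the cyclic sum $\kappa_\Gamma$. By (ii), the vectors $r_v(\Gamma_e)$ at a node are linearly independent. So rational derivatives can be chosen that satisfy \eqref{critical} on all links. Then repair each loop as above, with $\kappa_\Gamma$ in place of zero.
\end{proof}

\section{Undecidability results}

We first show that a finite operator can impose prescribed inequalities on all of its extensions. Put
$$\varepsilon_0=\min\big\{\varepsilon_1/10,\ \big(1-\cos\tfrac{2\pi}n\big)/8\big\}\leq3/16 .$$
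Let $E$ be a Euclidean coordinate space. Take a graph as in Proposition \ref{label} and orient each edge, writing $e=(v,v')$. The orientation need not go from $I_0$ to $I_1$. Let a rational vector $\rho_v\in E$ be given for each node, and a finite set $\Xi_e\subseteq E$ of rational vectors for each edge. For $z=(x,x^*)$ and $z'=(x',x'^*)$ in $E\times E$, define
$$\Lambda_\xi(z)=p(z)-\langle x^*-x,\xi\rangle,\qquad
\Theta_e(z,z')=\Lambda_{\rho_{v'}}(z)+\Lambda_{\rho_v}(z')+\langle x,x'\rangle .$$

\begin{proposition}\label{real}
Let $\theta\in(0,\varepsilon_0]$ be rational. Suppose that there are maps $t_v:E\to E$ with $\Lip(t_v-\Id)\leq\varepsilon_0$, nonempty bounded sets $Z_v\subseteq E$ and $c>0$ such that
\begin{equation}\label{hyp}
\Lambda_\xi(x',t_{v'}x')\geq0,\qquad
\Theta_e\big((x,t_vx),(x',t_{v'}x')\big)\geq c\dist(x',Z_{v'})^2
\end{equation}
for all $e=(v,v')$, $\xi\in\Xi_e$, $x\in Z_v$ and $x'\in E$. Then there are $d\in\mathbb N$, a finite set $S\subseteq\Q^d\times\Q^d$ and rational affine maps $\iota_v:E\times E\to\R^d\times\R^d$ with the following properties.
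\begin{enumerate}
\item[(i)] The union of $S$ and all the sets $\{\iota_v(x,t_vx):x\in Z_v\}$ is $n$-extendable.
\item[(ii)] Let $T\supseteq S$ be $n$-monotone and maximal monotone, let $e=(v,v')$, and let $\iota_v(z)\in T$. Let $\lambda>0$ and $\mu_\xi\geq0$, $\xi\in\Xi_e$, satisfy $\theta\leq\lambda/\sum\mu_\xi\leq10\theta$. Put $N=\lambda+\sum\mu_\xi$ and write
$$\lambda\Theta_e(z,\cdot)+\sum_\xi\mu_\xi\Lambda_\xi=Np(\cdot-z_0)+\gamma .$$
Then $\gamma\geq0$. If $\gamma=0$, then $\iota_{v'}(z_0)\in T$.
\end{enumerate}
\end{proposition}

\begin{proof}
For each $e=(v,v')$ and $\xi\in\Xi_e$, take the two bundles $(v',e,\theta)$ and $(v',e,10\theta)$. Let $(T_1,\cC)$ be the frame on $Y$ given by Proposition \ref{label}, and put $\R^d=Y\times E$. Define
$$\phi_v(x,x^*)=(-x^*,-x-\rho_v)\quad(v\in I_0),\qquad
\phi_v(x,x^*)=(x+\rho_v,x^*)\quad(v\in I_1).$$
These maps satisfy $p(\phi_vz-\phi_vz')=p(z-z')$. Attach to each cycle a point of $E\times E$ and a number:
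\begin{align*}
(u_\Gamma,u_\Gamma^*)&=(\rho_v+\rho_{v'},-\rho_v-\rho_{v'}),&\kappa_\Gamma&=|\rho_v+\rho_{v'}|^2-\langle\rho_v,\rho_{v'}\rangle&&\text{for }\Gamma=\Gamma_e,\\
(u_\Gamma,u_\Gamma^*)&=\phi_{v'}(\xi,-\xi),&\kappa_\Gamma&=|\xi|^2&&\text{for a loop of }(e,\xi).
\end{align*}
Place $(u_\Gamma,u_\Gamma^*)$ at every private vertex of $\Gamma$, place $\phi_{v'}z'$ at $b_{v'}$, and, if $\Gamma$ is the link, place $\phi_vz$ at $b_v$. Direct expansion shows that the resulting cyclic sum in $E\times E$ is
\begin{equation}\label{Epart}
\Theta_e(z,z')-\kappa_\Gamma\ \text{ for the link},\qquad
\Lambda_\xi(z')-\kappa_\Gamma\ \text{ for a loop}.
\end{equation}
Let $R$ be given by Proposition \ref{label}(iii) for these $\kappa_\Gamma$. For a small rational $\delta>0$, chosen below, put $T_2=T_1+\delta R$ and
\begin{align*}
S&=\big\{\big((a,u_\Gamma),(T_2a,\delta u_\Gamma^*)\big):\ \Gamma\in\cC,\ a\text{ a private vertex of }\Gamma\big\},\\
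\iota_v(z)&=\big((b_v,u),(T_2b_v,\delta u^*)\big),\quad\text{where }(u,u^*)=\phi_vz .
\end{align*}

\emph{Proof of (ii).} Every $\zeta\in T$ can be written as $\iota_{v'}(z')+((y,0),(y^*,0))$. Let $\Gamma$ be the link of $e$ or one of its loops. Form a cycle in $T$ by using $\zeta$ at $b_{v'}$, the points of $S$ at the private vertices, and $\iota_v(z)$ at $b_v$ if $\Gamma$ is the link. Since $\Gamma$ is critical for $\Delta_{T_2}$, the $Y$-components contribute
$$\delta\kappa_\Gamma+\langle y^*,y\rangle-\langle y^*-DT_2(b_{v'})y,\ r_{v'}(\Gamma)\rangle$$
to its cyclic sum. The $E$-components contribute $\delta$ times \eqref{Epart}.

Write $\lambda/\sum\mu_\xi=\alpha\theta+(1-\alpha)10\theta$ with $\alpha\in[0,1]$. Add these nonnegative cyclic sums, with weight $\lambda$ on the link and with weights $\alpha\mu_\xi/m$ and $(1-\alpha)\mu_\xi/m$ on the loops of the two bundles of $\xi$. The terms containing $r_{v'}(\Gamma)$ cancel by Proposition \ref{label}(i). We are left with
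$$0\leq N\langle y^*,y\rangle+\delta\big(Np(z'-z_0)+\gamma\big)=Np\big(\zeta-\iota_{v'}(z_0)\big)+\delta\gamma .$$
Now apply Proposition \ref{basic}(i).

\emph{Proof of (i).} The image under $\phi_v$ of the graph of $t_v$ is the graph of a map $Q_{b_v}:E\to E$ with $\Lip(Q_{b_v}-\Id)\leq2\varepsilon_0$. If $(u,Q_{b_v}u)=\phi_v(x,t_vx)$, put $d_v(u)=\dist(x,Z_v)$. This is a Lipschitz function of $u$. Fix a closed ball $B_E\subseteq E$ containing all $u_\Gamma$ and all zeros of the functions $d_v$. With a large constant $K$, define
$$P_{b_v}(u)=\frac c2\,d_v(u)^2\sum_{e\text{ entering }v}\mathbf n_{v,e}-K\,d_v(u)\sum_{e\text{ leaving }v}\mathbf n_{v,e}.$$
For a private vertex $a$ of $\Gamma$ with successor $a_+$, define
$$P_a(u)=K|u-u_\Gamma|\,\frac{a-a_+}{|a-a_+|^2},\qquad Q_a(u)=u-u_\Gamma+u_\Gamma^* .$$
Choose Lipschitz cutoffs $\chi_a:Y\to[0,1]$ with disjoint supports, each equal to $1$ near its vertex $a$. On $B\times B_E$ put
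$$F(y,u)=\Big(Ry+\sum_a\chi_a(y)P_a(u),\ \ u+\sum_a\chi_a(y)(Q_au-u)\Big).$$
The graph of $(y,u)\mapsto(T_1y,0)+\delta F(y,u)$ contains the set in (i). We shall prove that, for all cycles $(y,u)$ in $B\times B_E$,
\begin{equation}\label{goal}
\Delta_F(y,u)\geq-C\dist(y,\cC\cup\cD)^2 .
\end{equation}
The map $F$ does not depend on $\delta$. So \eqref{goal} and property (c) of the frame make this graph $n$-monotone for small $\delta$, and Proposition \ref{basic}(ii) then gives (i).

Put $\alpha=\dist(y,\cD)$, and let $\beta$ be the distance from $u$ to the constant cycles. In the second component of $F$, replace each $y_k$ by the mean of the $y_k$. The resulting map of $u$ differs from $\Id$ by a $2\varepsilon_0$-Lipschitz map. Since $F$ is Lipschitz, \eqref{lip} gives
$$\Delta_F(y,u)\geq\tfrac12\big(1-\cos\tfrac{2\pi}n\big)\beta^2-C_1\alpha(\alpha+\beta)\geq-C_2\alpha^2 .$$
This proves \eqref{goal} outside any fixed neighbourhood of $\cC$.

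Now let $y$ be so close to $\Gamma=(\Gamma_k)\in\cC$ that $\chi_{\Gamma_k}(y_k)=1$ for all $k$. Write $P_k=P_{\Gamma_k}(u_k)$. Since $\Gamma$ is critical for $\Delta_R$,
\begin{equation}\label{near}
\Delta_F(y,u)\geq\Delta_F(\Gamma,u)-C_3|y-\Gamma|^2-2|y-\Gamma|\sum_k|P_k| .
\end{equation}
To estimate $\Delta_F(\Gamma,u)$, let $\Sigma$ be the sum of $|u_k-u_\Gamma|$ over the private vertices. Let $d_v,d_{v'}$ be evaluated at the corresponding $u_k$. In the $E$-part of the cyclic sum, replace each private $u_k$ by $u_\Gamma$, and in a link replace the point at $b_v$ by a nearest zero of $d_v$. This changes the $E$-part by at most $C_4(\Sigma+d_v)$ for a link and $C_4\Sigma$ for a loop, where $C_4$ does not depend on $K$. By \eqref{hyp}, \eqref{Epart} and Proposition \ref{label}(ii),
\begin{align*}
\Delta_F(\Gamma,u)&\geq\tfrac c2\,d_{v'}^2+(K-C_4)(\Sigma+d_v)&&\text{for a link},\\
\Delta_F(\Gamma,u)&\geq\tfrac{\theta c}2\,d_{v'}^2+(K-C_4)\Sigma&&\text{for a loop}.
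\end{align*}
Fix $K=C_4+1$. As $B_E$ is bounded, both right-hand sides are at least a positive multiple of $\sum_k|P_k|^2$. Inserting this in \eqref{near} and completing the square gives \eqref{goal}.
\end{proof}

We come to the main result.

\begin{theorem}\label{main}
Let $n\geq3$ and let $\mathcal G=\langle g_1,g_2\mid\mathcal R\rangle$ be a nontrivial finitely presented group. There are $d\in\mathbb N$, a finite operator $S\subseteq\Q^d\times\Q^d$ and a computable map $w\mapsto\zeta_w\in\Q^d\times\Q^d$ such that, for every word $w$,
$$S\cup\{\zeta_w\}\text{ is $n$-extendable}\quad\Longleftrightarrow\quad w\neq1\text{ in }\mathcal G .$$
\end{theorem}

\begin{proof}
Fix $\theta=1/l\leq\varepsilon_0/6$ with $l$ even, so that $\theta\leq1/32$. We shall apply Proposition \ref{real}.

\emph{Step 1: the graph.} A \emph{move} replaces a word $w$ by $gwg^{-1}$, where $g$ is a letter, or by $r^{\pm1}w$, where $r\in\mathcal R$ is nonempty. Moves preserve both triviality and nontriviality in $\mathcal G$. A trivial word is freely equal to a product of conjugates of relators and their inverses. So it can be turned by moves into a word that freely reduces to the empty word.

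On $\hat w$, a move acts as a composition of maps $l^2+J$, where $J$ is left or right multiplication by $\pm\mathbf i$ or $\pm\mathbf j$. Each $J$ is orthogonal and skew. For every move take a directed circuit through a common node $o$, with one \emph{block} of four consecutive edges for each factor $l^2+J$. The circuits meet only at $o$. The \emph{phase} of a node is its distance from $o$ along its circuit, modulo $4$. Add a \emph{test node} $\dagger$ and the edge $(o,\dagger)$. This graph is simple and bipartite.

To each node attach a subspace $U_v\subseteq\HH^2$:
$$U_v=\HH\times\{0\}\ \text{ in phases }0,3,\qquad U_\dagger=\R\times\{0\},$$
$$U_v=\{(a,\theta a):a\in\HH\}\ \text{ in phase }1,\qquad
U_v=\{(a,\theta J^\top a):a\in\HH\}\ \text{ in phase }2 .$$
Let $\Pi_v$ be the orthogonal projection onto $U_v$. The first three edges of a block project as follows:
$$(a,0)\mapsto\frac{(a,\theta a)}{1+\theta^2},\qquad
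(a,\theta a)\mapsto(a',\theta J^\top a'),\ \ a'=\frac{a+\theta^2Ja}{1+\theta^2},\qquad
(a,\theta J^\top a)\mapsto(a,0).$$
The fourth projection is the identity. Thus, if $(v,v')$ is an edge and $v'$ has phase $j$, then $|\Pi_{v'}u|^2=\beta_j|u|^2$ for $u\in U_v$, where
$$\beta_0=1,\qquad\beta_1=\beta_3=\frac1{1+\theta^2},\qquad\beta_2=\frac{1+\theta^4}{(1+\theta^2)^2}.$$
Call $u\mapsto-\Pi_{v'}u/(2\theta)$ the \emph{transport} along this edge. Transport increases norms. Along a block it is
\begin{equation}\label{block}
(a,0)\mapsto\frac{\big((l^2+J)a,\,0\big)}{16\theta^2(1+\theta^2)^2},
\end{equation}
and the denominator is less than $1$.

\emph{Step 2: the data.} Put $\lambda_j=4\theta/\beta_j\in[4\theta,5\theta]$, with $j$ taken modulo $4$. Choose $h_0,\dots,h_3\in\Q^{16}$ with
$$|h_j|=1,\qquad\langle h_j,h_{j-1}\rangle=-\theta(1+\theta\lambda_{j+1}),\qquad\langle h_j,h_{j+2}\rangle=0 .$$
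This Gram matrix is rational and strictly diagonally dominant. So the vectors exist, by rational diagonalization and the four squares theorem, and they are linearly independent. Let $E=\HH^2\oplus\R^{16}$ and $E_v=U_v\oplus\R^{16}$.

For a node of phase $j$ put $h_v=h_j$ and $\lambda_v=\lambda_j$. Put $h_\dagger=2h_1$ and $\lambda_\dagger=4\theta$. For each edge $(v,v')$ set $\nu_{v'}=-2h_{v'}-h_v/\theta$. This vector depends only on $v'$, and for $v'\neq\dagger$ only on its phase. By the choice of the $h_j$,
\begin{equation}\label{h}
\langle h_v,h_v+\nu_v\rangle=\theta\lambda_{j+1}\quad\text{if $v$ has phase }j .
\end{equation}
Choose $\rho_v\in\Q^{16}$ such that, for every edge $(v,v')$,
\begin{equation}\label{rho}
\langle\nu_v,\rho_{v'}\rangle=1-\theta,\qquad\langle\nu_{v'},\rho_v\rangle=1-1/\lambda_{v'} .
\end{equation}
This is possible because neighbours of the same phase impose the same equation, and the at most three distinct vectors $\nu$ at the neighbours of a node are linearly independent.

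For $e=(v,v')$, the point $-\lambda_{v'}\rho_v/(1-\lambda_{v'})$ lies in the hyperplane $\{\xi\in E_{v'}:\langle\nu_{v'},\xi\rangle=1\}$. Let $\Xi_e$ be a finite set of rational points of this hyperplane whose convex hull is a relative neighbourhood of that point.

Next define linear maps $L_v:E\to E$. For an edge $(v,v')$ with $v'\neq\dagger$, let $L_{v'}\Pi_{v'}u=2(u-\Pi_{v'}u)$ for $u\in U_v$, and let $L_{v'}=0$ on $U_{v'}^\perp$. All edges entering $o$ give $L_o=0$. Let $L_\dagger$ be $\theta$ times the orthogonal projection onto $E_\dagger^\perp$. In every case $\|L_v\|\leq3\theta\leq\varepsilon_0/2$, the range of $L_v$ is orthogonal to $E_v$, and $L_v=0$ on $\R^{16}$. Put
$$A_v=\Id+\tfrac12(L_v+L_v^\top),\qquad q_v(x)=\langle A_vx,x\rangle\geq\tfrac12|x|^2,\qquad\sigma_v(x)=1-\langle\nu_v,x\rangle .$$
For $\tau>0$ let $O_v=\{q_v<\tau\sigma_v\}$. Let $f_v=q_v/\sigma_v$ on $O_v$ and $f_v=\tau$ elsewhere, and define
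$$t_vx=x+L_vx+f_v(x)\nu_v .$$
For small $\tau$, the function $f_v$ is continuous, and both $|x|$ and $|\nabla f_v(x)|$ are $O(\sqrt\tau)$ on $O_v$. Fix $\tau$ so small that, for all $v$, we have $\Lip(t_v-\Id)\leq\varepsilon_0$, $\tau|\nu_v|\leq\frac12\sqrt\tau$ and $\frac12\leq\sigma_v\leq2$ on $O_v$.

\emph{Step 3: one edge.} Let $v$ have phase $j$ and let $u\in U_v$ with $|u|\geq M$. Here $M$ is a large integer, subject to finitely many conditions below that do not depend on $u$. Put
$$y=u+h_v,\qquad\alpha=\frac1{|u|^2+\theta\lambda_{j+1}},\qquad z_v(u)=\alpha\,(y,\ y+L_vy+\nu_v).$$
By \eqref{h}, $1/\alpha=\langle y,y+\nu_v\rangle$. For large $M$ we have $\alpha y\in O_v$ and $f_v(\alpha y)=\alpha$. So $z_v(u)$ lies on the graph of $t_v$. Also $p(z_v(u))=\alpha$.

Let $e=(v,v')$ be an edge. We write $\lambda,\nu,L,A,q,\sigma,f$ for the objects attached to $v'$, and put
$$u'=-\frac{A^{-1}u}{2\theta},\quad y'=u'+h_{v'},\quad s=\lambda\theta\alpha,\quad N=1+s\langle\nu,y'\rangle,\quad\gamma_0=1-sq(y').$$
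Both $\alpha y$ and $sy'$ are $O(1/M)$. We have $y/\theta=-2Ay'-\nu$, and $\Lambda_{\rho_{v'}}(z_v(u))=\theta\alpha$ by \eqref{rho}. Hence
\begin{equation}\label{theta}
\lambda\Theta_e(z_v(u),z')=s\sigma(x')-2s\langle Ay',x'\rangle+\lambda\Lambda_{\rho_v}(z').
\end{equation}

If $v'\neq\dagger$, then $A\Pi_{v'}u=u$. So $u'\in U_{v'}$ is the transport of $u$. Moreover $q(y')=|u|^2/(\lambda\theta)+1=1/s$, that is, $\gamma_0=0$.

If $v'=\dagger$ and $u=(a,0)$, then
\begin{equation}\label{test}
\gamma_0=1-\frac{(\re a)^2+|\im a|^2/(1+\theta)+16\theta^2}{|a|^2+\theta\lambda_1}.
\end{equation}
Thus $\gamma_0\geq0$ if $|\im a|\geq1$. If $a$ is real, then $\gamma_0<0$ and $u'\in U_\dagger$.

\emph{Step 4: verification of \eqref{hyp}.} For $v\neq\dagger$, let $W_v$ consist of the vectors $(M\hat w,0)$, with $w\neq1$ in $\mathcal G$, transported along all directed walks from $o$ to $v$. These vectors have norm at least $M$. By \eqref{block} and Lemma \ref{free}, every $(a,0)\in W_o$ satisfies $|\im a|\geq1$. So $\gamma_0\geq0$ for every edge $(v,v')$ and every $u\in W_v$.

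Let $Z_v$ be the set of first components of $z_v(u)$, $u\in W_v$. Put $x_0=sy'/N$. If $v'\neq\dagger$, then $s/N=1/\langle y',y'+\nu\rangle$, so $x_0$ is the first component of $z_{v'}(u')$. Let $Z_\dagger$ be the set of points $x_0$ that arise from the edge $(o,\dagger)$ and $u\in W_o$. All these sets are nonempty and bounded, and $x_0\in Z_{v'}$ in every case.

Let $z'=(x',t_{v'}x')$. For $\xi\in E_{v'}$ we have $\Lambda_\xi(z')=q(x')+f(x')\langle\nu,x'-\xi\rangle$. For $\xi\in\Xi_e$ this equals $q(x')-\sigma(x')f(x')\geq0$, which is the first inequality in \eqref{hyp}.

For the second, suppose first that $x'\in O_{v'}$. Then $\lambda\Lambda_{\rho_v}(z')=q(x')/\sigma(x')$ by \eqref{rho}, and \eqref{theta} becomes
$$\lambda\Theta_e(z_v(u),z')=\frac{q\big(x'-s\sigma(x')y'\big)}{\sigma(x')}+s\sigma(x')\gamma_0 .$$
The vector $x'-s\sigma(x')y'$ equals $x'-x_0+s\langle\nu,x'-x_0\rangle y'$. For large $M$ its norm is at least $\frac12|x'-x_0|$. So $\Theta_e\geq\frac1{16}|x'-x_0|^2$.

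Now suppose that $x'\notin O_{v'}$. For large $M$ we have $|\alpha y|\leq\frac12\sqrt\tau$ and $|x_0|\leq\sqrt\tau$. Hence
\begin{align*}
\Theta_e(z_v(u),z')&=\theta\alpha+q(x')+\langle\alpha y+\tau\nu,x'\rangle+\tau(1/\lambda-1)\\
&\geq\tfrac12|x'|^2-\sqrt\tau\,|x'|+2\tau\ \geq\ \tfrac14|x'|^2+\tau\ \geq\ \tfrac18|x'-x_0|^2 .
\end{align*}
Thus \eqref{hyp} holds. Let $S$ and $\iota_v$ be given by Proposition \ref{real}, and define
$$\zeta_w=\iota_o\big(z_o(M\hat w,0)\big).$$
This point is rational and is computable from $w$. By Proposition \ref{real}(i), $S\cup\{\zeta_w\}$ is $n$-extendable whenever $w\neq1$ in $\mathcal G$.

\emph{Step 5: the forced points.} Let $T\supseteq S$ be $n$-monotone and maximal monotone. In the setting of Step 3, suppose that $\iota_v(z_v(u))\in T$ and $u'\in U_{v'}$. Then $sy'$ is a small vector of $E_{v'}$. For large $M$, the choice of $\Xi_e$ allows us to write
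$$sy'=\lambda\rho_v+\sum_{\xi\in\Xi_e}\mu_\xi\xi,\qquad\mu_\xi\geq0,\qquad\sum_\xi\mu_\xi=N-\lambda,$$
and $\lambda/(N-\lambda)\in[\theta,10\theta]$. Using \eqref{theta} and $2Ay'=2y'+Ly'$, we obtain
\begin{align*}
\lambda\Theta_e(z_v(u),z')+\sum_\xi\mu_\xi\Lambda_\xi(z')
&=Np(z')-s\langle x'^*,y'\rangle-s\langle y'+Ly'+\nu,x'\rangle+s\\
&=Np(z'-z_0)+s\gamma_0/N,
\end{align*}
where $z_0=\frac sN(y',y'+Ly'+\nu)$. Proposition \ref{real}(ii) now yields two conclusions.
\begin{itemize}
\item If $v'\neq\dagger$, then $\gamma_0=0$ and $z_0=z_{v'}(u')$. So $\iota_{v'}(z_{v'}(u'))\in T$.
\item By \eqref{test}, $T$ contains no point $\iota_o(z_o(a,0))$ with $a$ real and $|a|\geq M$.
\end{itemize}

Suppose that $w=1$ in $\mathcal G$ and $\zeta_w\in T$. Choose moves that turn $w$ into a word which freely reduces to the empty word, and apply the first conclusion along the corresponding circuits. By \eqref{block} and Lemma \ref{free}, we reach a point $\iota_o(z_o(a,0))\in T$ with $a$ real and $|a|\geq M$. This contradicts the second conclusion. So $S\cup\{\zeta_w\}$ is not $n$-extendable.
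\end{proof}

\begin{corollary}\label{cor}
Let $n\geq3$.
\begin{enumerate}
\item[(i)] There are $d\in\mathbb N$ and a finite $n$-extendable operator $S\subseteq\Q^d\times\Q^d$ for which no algorithm decides, given $\zeta\in\Q^d\times\Q^d$, whether $S\cup\{\zeta\}$ is $n$-extendable. The set of those $\zeta$ for which it is not $n$-extendable is many-one equivalent to the halting problem.
\item[(ii)] There are $d,k\in\mathbb N$ such that the set of $n$-extendable $k$-tuples in $(\R^d\times\R^d)^k$ is not semialgebraic.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Apply Theorem \ref{main} to the group of Theorem \ref{NB}. The reduction in the other direction is Remark \ref{re}(ii).

(ii) Apply the construction to $\langle g_1,g_2\mid g_1^2\rangle$. Let $\Omega$ be the set of unit complex numbers $a$ such that $S\cup\{\iota_o(z_o(ra,0))\}$ is $n$-extendable for some $r\geq M$. Put $a_1=(l^2+\mathbf i)/|l^2+\mathbf i|$. By Step 4, $\Omega$ contains all odd powers of $a_1$. Step 5 applies to every multiple of $\hat w$ of norm at least $M$, so $\Omega$ contains no even power. By Lemma \ref{free}, $a_1$ is not a root of unity. Hence $\Omega$ and its complement are both dense in the circle, and $\Omega$ is not semialgebraic. The assertion follows from the Tarski--Seidenberg theorem.
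\end{proof}

\begin{remark}
(i) Theorem \ref{main} holds in every real Banach space $X$ of dimension at least $d$, reflexive or not. Write $X=\R^d\oplus X'$ and give all the points zero components in $X'$ and in its dual. An extension in $\R^d$ yields one in $X$, by taking its product with the zero operator on $X'$. In the proof of Proposition \ref{real}(ii), the new components of $\zeta$ add their pairing to each cyclic sum, so the final inequality is unchanged.

(ii) Projections of semialgebraic sets are semialgebraic. So Corollary \ref{cor}(ii) also excludes every description by finitely many polynomial or semidefinite constraints with auxiliary variables.
\end{remark}

\section{Conclusions and further research}

In reflexive Banach spaces, the hypothesis $p\leq F_{S,n}^*$ of the one-point extension theorems is the first member of a family of inequalities that characterizes $n$-extendability. For every finite $n\geq3$, no terminating test can replace this family, even for finite rational operators of fixed size. The monotone and the cyclically monotone cases are thus the only ones in which the extension problem is decidable.

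The dimension and the number of points in our construction are large, and we have not tried to reduce them. It is open whether $n$-extendability is decidable in the plane, and what the least number of points is for which it fails to be semialgebraic. Our proof of sufficiency in Theorem \ref{crit} uses reflexivity, and we do not know whether this assumption can be dropped.

\end{document}
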